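# A short proof of the Bernstein–von Mises theorem for generalised linear inverse problems with non-degenerate limiting support

Claude

*Autonomous unpublished manuscript*

Bochkina and Green stated a Bernstein–von Mises theorem for finite-dimensional inverse problems whose likelihood may be unidentifiable and whose solution may lie on the boundary of the non-negative orthant. Under smoothness and concentration assumptions on a shrinking neighbourhood of the solution, the rescaled posterior approaches a truncated product of Gaussian and exponential laws in total variation. We prove this, with a sign in the Gaussian mean corrected, whenever the limiting support has non-empty interior. The proof consists of one Taylor expansion and one integration over a cone.

The original statement also covers supports of lower dimension, and we show that it is false for these. The same proof gives a replacement, in which the product law is conditioned on the rescaled constraint cone. This needs a renormalised concentration assumption, which holds automatically when the likelihood and prior are log-concave.

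*Keywords and phrases:* Bayesian inference, boundary, ill-posed inverse problem, Laplace approximation, tangent cone, total variation distance.

## 1. Introduction

When a vector is observed indirectly and with noise, the data may leave some of its components undetermined, while physical constraints hold others at zero. Both features occur in emission tomography, and both put the posterior distribution beyond the reach of classical asymptotics. Bochkina and Green (2012), henceforth BG, described the small-noise limit of the posterior for a class of such models, which they named generalised linear inverse problems. Our purpose is to give a short proof of their main result, Theorem 1 of BG.

**1.1. Limits of the posterior distribution.** For a smooth identifiable model and an interior parameter, the posterior is asymptotically Gaussian in total variation (Le Cam 1953; van der Vaart 1998). One standard proof expands the log density, dominates the remainder, and compares unnormalised densities in $L^1$. It appears in Bickel and Yahav (1969), and Miller (2021) gives a concise modern version.

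On the boundary, a non-zero gradient produces exponential components and faster contraction. Bochkina and Green (2011) obtained a limit with three rates for ill-posed problems, and BG one with four. Bochkina and Green (2014) treated identifiable models with priors that may vanish or diverge at the boundary. Brunel (2026) used convexity in place of smoothness for identifiable models with i.i.d. data, allowing curved constraints. The last two papers do not cover directions that are determined by the prior alone.

BG's proof splits the distance into several truncation errors and encloses the posterior between two perturbed Gaussian–exponential measures. It then evaluates their normalising constants and estimates the volume of the difference between the actual and limiting supports. It rests on three auxiliary lemmas and a case-by-case description of the limiting support.

**1.2. The argument and its scope.** We use two observations.

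1. The whole Taylor remainder is a small multiple of a single function $N$, which is quadratic in the Gaussian coordinates and linear in the exponential ones. The limiting exponent dominates $N$, so one inequality gives both the approximation and its integrable bound.
2. Near the solution the constraint set is a cone. Over a cone, the integrated error and the normalising constant both scale with the solid angle, which cancels. Thus no normalising constant need be evaluated, and the bound holds however thin the cone is.

The four scalings and the limit law are due to BG, and our Lemma 2 is a condensed form of their bounds on the log posterior, proved afresh. The $L^1$ comparison is the classical one cited above. We have not seen the cancellation of the solid angle used for this theorem, although the uniform relative errors for half-spaces in Dudley and Haughton (2002) are similar in spirit. No lemma of BG is used.

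The theorem cannot be proved exactly as printed. The Gaussian mean has the wrong sign, and the clause about lower-dimensional supports is false. Theorem 1 below proves the statement, with the sign corrected, in every remaining case. As in BG's proof, the neighbourhood in the assumptions is taken to shrink more slowly than the posterior.

Section 2 recalls the tomography model, Section 3 sets out the general model, and Section 4 describes its geometry. Section 5 contains the results and counterexamples, and Section 6 a brief discussion. The proofs are in the Appendix.

## 2. Motivation

In emission tomography, $x_s\ge0$ is the concentration of tracer in pixel $s$. The observations are independent, with
$$Y_j/\sigma^2\sim\text{Poisson}(A_jx/\sigma^2),$$
where $A_j$ is row $j$ of a non-negative matrix $A$ and $\sigma^{-2}$ is the exposure time. Typical priors are Gaussian or log cosh pairwise-difference fields (Green 1990), with a dispersion parameter $\gamma^2$.

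A detector with positive mean measures $A_jx$ with error of order $\sigma$. A detector with zero mean contributes the factor $\exp(-A_jx/\sigma^2)$, which confines $A_jx$ to the scale $\sigma^2$. Along the null space of $A$ only the prior is informative. It too can act quadratically, at scale $\gamma$, or linearly, at scale $\gamma^2$. These are the four scales of the theorem.

## 3. Model formulation

**3.1. The likelihood.** The parameter $x$ lies in $\mathcal X=[0,\infty)^p$. The data $Y\in\mathbb R^n$ have density
$$C_{y,\sigma}\exp\{-f_y(x)/\sigma^2\},\qquad f_y(x)=\tilde f_y(Ax),$$
where $A$ is a fixed $n\times p$ matrix. They are generated at $x=x_{\rm true}$, and statements "in probability" refer to this distribution. Put $y_{\rm exact}=Ax_{\rm true}$ and $f_*=f_{y_{\rm exact}}$.

**3.2. The prior and posterior.** The prior density, possibly improper, is proportional to $\exp\{-g(x)/\gamma^2\}$, where $\gamma=\gamma(\sigma)$. With $\nu=\sigma^2/\gamma^2$,
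$$p(x\mid y)\propto \exp\{-h_y(x)/\sigma^2\},\qquad h_y=f_y+\nu g,\quad x\in\mathcal X. \tag{1}$$
Let $x^\star$ be the minimiser of $g$ on $\{x\in\mathcal X:Ax=y_{\rm exact}\}$, assumed unique. Limits are taken as $\sigma\to0$, with
$$\gamma\to0,\qquad \sigma/\gamma^2\to c<\infty. \tag{2}$$
This implies $\sigma/\gamma\to0$, and we take $\sigma\le\gamma\le1$ throughout. Norms are Euclidean or operator norms unless marked otherwise. The total variation norm takes the value 2 for mutually singular probability measures.

## 4. Geometrical perspective

**4.1. Four sets of directions.** Let $V=(V_0:V_1:V_2:V_3)$ be a $p\times p$ matrix whose block $V_k$ has $p_k$ columns. Empty blocks are omitted from all formulae. Define
$$\Omega_{00}=V_0^T\nabla^2f_*(x^\star)V_0,\qquad B_{11}=V_1^T\nabla^2g(x^\star)V_1,$$
$$a=V_2^T\nabla f_*(x^\star),\qquad b=V_3^T\nabla g(x^\star).$$
We require the following.

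**(G1)** Every $x\in\mathcal X$ can be written as
$$x=x^\star+\sum_{k=0}^3V_kw_k,\qquad w_2\ge0,\ w_3\ge0. \tag{3}$$

**(G2)** $AV_1=0$, $AV_3=0$, $V_0^T\nabla f_*(x^\star)=0$ and $V_1^T\nabla g(x^\star)=0$.

**(G3)** $\Omega_{00}$ and $B_{11}$ are positive definite, and $a$ and $b$ have positive entries.

All three belong to the setting of BG's theorem. Condition (G1) is their decomposition (17). Condition (G2) and the signs of $a$ and $b$ restate parts of their conditions (15), since their multipliers satisfy $\nabla g(x^\star)=A^T\lambda+\zeta$. Positive definiteness is stated in their Section 5.2, and without it the Gaussian factors of the limit would be undefined.

Since $\mathcal X$ has interior points, (G1) makes $V$ invertible. The rescaled parameter is
$$v=\mathcal S(x-x^\star)=D^{-1}V^{-1}(x-x^\star),\qquad D=\operatorname{diag}(\sigma I_{p_0},\gamma I_{p_1},\sigma^2I_{p_2},\gamma^2I_{p_3}). \tag{4}$$
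Thus $w=Dv$ and $\|w\|\le\gamma\|v\|$.

**4.2. The constraint cone.** Let $S^*=\{i:x_i^\star=0\}$ and
$$\mathcal C_\sigma=\{v:(VDv)_i\ge0\text{ for all }i\in S^*\}.$$
This is the cone generated by $\mathcal S(\mathcal X-x^\star)$, so $v_2,v_3\ge0$ on it by (G1). We measure its solid angle by
$$\theta_\sigma=\operatorname{Leb}\{v\in\mathcal C_\sigma:\|v\|\le1\}>0 .$$
The limiting support is $\mathcal V^\star=\lim_{\sigma\to0}\mathcal S(\mathcal X-x^\star)$. The next lemma holds whether this is read as a lower or upper limit, pointwise or in the Painlevé–Kuratowski sense.

**Lemma 1.** *Assume (2) and (G1). There are non-zero vectors $\ell_i$, $i\in S^*$, such that the cone $\mathcal C=\{v:\ell_i^Tv\ge0\text{ for all }i\in S^*\}$ satisfies $\operatorname{int}\mathcal C\subseteq\mathcal V^\star\subseteq\mathcal C$. Moreover, $\mathbf 1_{\mathcal C_\sigma}\to\mathbf 1_{\mathcal V^\star}$ almost everywhere.*

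Consequently $\mathcal V^\star$ either has non-empty interior or is Lebesgue-null. We call it *degenerate* in the second case.

## 5. The Bernstein–von Mises theorem and its degenerate case

**5.1. Assumptions on the likelihood and the prior.** Put
$$B_\delta=\{w:\|w_0\|<\delta_0,\ \|w_1\|<\delta_1,\ \|w_2\|_\infty<\delta_2,\ \|w_3\|_\infty<\delta_3\},$$
and let $B_\delta(x^\star)=\mathcal X\cap(x^\star+VB_\delta)$. In the limit statements the radii satisfy
$$\max_k\delta_k\to0,\qquad R_\sigma:=\min(\delta_0/\sigma,\ \delta_1/\gamma,\ \delta_2/\sigma^2,\ \delta_3/\gamma^2)\to\infty. \tag{5}$$
BG leave the radii unspecified in their statement. They impose (5) at the start of their proof, along with further growth conditions that we do not need.

**Assumption P.** For small $\sigma$, the posterior is almost surely proper.

**Assumption S.** With probability tending to 1, $f_Y$ and $g$ have three derivatives on $B_\delta(x^\star)$, and the third derivatives are bounded by a fixed constant. Derivatives are one-sided on the boundary of $\mathcal X$.

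**Assumption C.** In probability, $\nabla f_Y(x^\star)\to\nabla f_*(x^\star)$ and $\nabla^2f_Y(x^\star)\to\nabla^2f_*(x^\star)$.

**Assumption L.** In probability,
$$\Delta_\sigma:=\frac{1}{\det D}\int_{\mathcal X\setminus B_\delta(x^\star)}e^{-[h_Y(x)-h_Y(x^\star)]/\sigma^2}\,dx\to0. \tag{6}$$

When $\mathcal V^\star$ is not degenerate, $\Delta_\sigma$ is BG's $\Delta_0(\delta)$.

**5.2. Notation.** Define
$$\xi_\sigma=\sigma^{-1}V_0^T\nabla h_Y(x^\star)=\sigma^{-1}V_0^T\nabla f_Y(x^\star)+(\sigma/\gamma^2)V_0^T\nabla g(x^\star)$$
and
$$Q_\sigma(v)=\xi_\sigma^Tv_0+\tfrac12v_0^T\Omega_{00}v_0+\tfrac12v_1^TB_{11}v_1+a^Tv_2+b^Tv_3. \tag{7}$$
Let $\mu_\sigma$ be the probability measure with density proportional to $e^{-Q_\sigma}\mathbf 1_{\mathcal C_\sigma}$. It is a product of Gaussian and exponential laws conditioned on $\mathcal C_\sigma$.

Let $\Pi_\sigma$ be the posterior law of $\mathcal S(x-x^\star)$, and put
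$$\varepsilon_\sigma=\sigma/\gamma+\|\nabla f_Y(x^\star)-\nabla f_*(x^\star)\|+\|\nabla^2f_Y(x^\star)-\nabla^2f_*(x^\star)\|.$$
We write $\operatorname{Exp}(a)$ for the law of independent exponential variables with rates $a_i$.

**5.3. The theorem.**

**Theorem 1.** *Assume (2), (5), (G1)–(G3) and Assumptions P, S, C and L. Suppose that*
$$a_0(\omega)=-\Omega_{00}^{-1}\Big[\lim_{\sigma\to0}\sigma^{-1}V_0^T\nabla f_{Y(\omega)}(x^\star)+c\,V_0^T\nabla g(x^\star)\Big] \tag{8}$$
*exists and is finite for all $\omega$.*

*(i) If $\mathcal V^\star$ is not degenerate, let $\mu^\star(\omega)$ be the law*
$$\mathcal N(a_0(\omega),\Omega_{00}^{-1})\times\mathcal N(0,B_{11}^{-1})\times\operatorname{Exp}(a)\times\operatorname{Exp}(b)$$
*conditioned on $\mathcal V^\star$. Then $\|\Pi_\sigma-\mu^\star\|_{TV}\to0$ in probability.*

*(ii) If $\mathcal V^\star$ is degenerate, then $\|\Pi_\sigma-\mu\|_{TV}=2$ for every probability measure $\mu$ carried by $\mathcal V^\star$, whenever the posterior is proper.*

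Part (i) is BG's theorem. Their additional hypothesis that a Schur complement of the prior Hessian is positive semi-definite is not needed. Part (ii) shows that the degenerate clause of their statement never holds.

The minus sign in (8) is missing from BG's statement, though their Example 3 agrees with it. To see that it is needed, take $n=p=1$, $A=V_0=1$, $x_{\rm true}=1$, $g(x)=(x-1)^2/2$ and Gaussian data $Y=1+\sigma Z$. The posterior law of $(x-1)/\sigma$ tends to $\mathcal N(Z,1)$, whereas $\sigma^{-1}f_Y'(1)=-Z$.

Part (i) comes from the following bound, which does not require non-degeneracy.

**Proposition 1.** *Assume (G1)–(G3) and that the posterior is proper. There exist $\eta>0$ and, for each $M>0$, a constant $K_M$ with the following property. If the derivative bounds in Assumption S hold and*
$$\max_k\delta_k\le\eta,\qquad\varepsilon_\sigma\le\eta,\qquad\|\xi_\sigma\|\le M,$$
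*then*
$$\|\Pi_\sigma-\mu_\sigma\|_{TV}\le K_M\Big(\varepsilon_\sigma+\gamma+\frac1{R_\sigma}+\frac{\Delta_\sigma}{\theta_\sigma}\Big). \tag{9}$$
*The constants do not depend on $\sigma$, $\gamma$, $\delta$ or the data.*

It follows that Theorem 1 also holds for fixed radii not exceeding $\eta$. We make no claim for larger fixed radii. The bound also gives a replacement for the degenerate clause.

**Corollary 1.** *Assume (2), (5), (G1)–(G3) and Assumptions P, S and C, and let $\xi_\sigma$ be bounded in probability. If $\Delta_\sigma/\theta_\sigma\to0$ in probability, then $\|\Pi_\sigma-\mu_\sigma\|_{TV}\to0$ in probability, whether or not $\mathcal V^\star$ is degenerate. The condition on $\Delta_\sigma/\theta_\sigma$ holds automatically if $g$ and every $f_y$ are convex on $\mathcal X$.*

**5.4. Examples.** In the degenerate case, BG's limit can be wrong even for weak convergence.

**Example 1** (Example 4 of BG). Take the Poisson model with $A=(1,1)$, $x_{\rm true}=0$ and $g(x)=\frac12\|x-(1,1)^T\|^2$. Then $Y=0$ almost surely, $x^\star=0$, and
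$$h_Y(x)-h_Y(0)=(1-\nu)(x_1+x_2)+\tfrac12\nu\|x\|^2 .$$
Here $p_0=p_3=0$, $V_1=(1,-1)^T/\sqrt2$, $V_2=(1,1)^T/2$ and $a=B_{11}=1$. The cone is
$$\mathcal C_\sigma=\{v:|v_1|\le\sigma^2v_2/(\sqrt2\gamma)\},$$
so $\mathcal V^\star=\{0\}\times[0,\infty)$.

Assumptions P, S and C are immediate. The integral in (6) is at most $\sigma^4(1-\nu)^{-2}$, so Assumption L holds. It also holds in BG's weaker form, which omits the factor $\gamma^{-1}$ of the degenerate direction.

BG give $\operatorname{Exp}(1)$ as the limit law of $v_2=(x_1+x_2)/\sigma^2$. However, $t=x/\sigma^2$ has posterior density proportional to
$$\exp\{-(1-\nu)(t_1+t_2)-\tfrac12\nu\sigma^2\|t\|^2\},\qquad t\ge0.$$
By dominated convergence, $t_1$ and $t_2$ are asymptotically independent $\operatorname{Exp}(1)$ variables. Hence the limit law of $v_2$ is Gamma with shape 2 and rate 1. The measure $\mu_\sigma$ captures this, because the width of $\mathcal C_\sigma$ is proportional to $v_2$.

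**Example 2.** In the model of Section 2, $f_y$ and $g$ are convex. Since $Y_j=0$ almost surely when $A_jx^\star=0$, the function $f_Y$ is smooth near $x^\star$, and Assumptions S and C hold. The vector $\nabla f_Y(x^\star)-\nabla f_*(x^\star)$ has mean zero and variance $O(\sigma^2)$, so $\xi_\sigma$ is bounded in probability under (2) and (G2). Corollary 1 therefore applies whenever (2), (G1)–(G3) and Assumption P hold.

## 6. Discussion

Approximating the log density and passing to the limit in the support are separate steps. The first is uniform over the rescaled cones. The second is valid in total variation exactly when the limiting cone has interior points. When the cone collapses, the widths of its cross-sections still affect the posterior, and restricting the product density to the limiting support loses this information.

We have kept the dimension fixed, and we have not revisited BG's results on Bayes estimators.

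## Appendix A: Proofs

### A.1. Proofs, Section 4

**Proof of Lemma 1.** Each row of $VD$ has four blocks, each carrying one of the factors
$$\gamma,\quad\gamma^2,\quad\sigma,\quad\sigma^2 .$$
By (2), the ratio of any entry of this list to an earlier one has a finite limit. Row $i$ of $V$ is non-zero, so we may divide row $i$ of $VD$ by the first factor in the list whose block is non-zero. The resulting vector $\ell_{i,\sigma}$ converges to some $\ell_i\ne0$, and
$$\mathcal C_\sigma=\{v:\ell_{i,\sigma}^Tv\ge0\text{ for all }i\in S^*\}.$$

If $\ell_i^Tv>0$ for all $i\in S^*$, then $v\in\mathcal C_\sigma$ for small $\sigma$. Since $VDv\to0$, also $v\in\mathcal S(\mathcal X-x^\star)$ for small $\sigma$. If $\ell_i^Tv<0$ for some $i$, then a neighbourhood of $v$ misses $\mathcal C_\sigma$ for small $\sigma$. All other points lie in finitely many hyperplanes. ∎

### A.2. A bound on the log posterior density

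For $x=x^\star+VDv\in\mathcal X$, put
$$\Phi_\sigma(v)=\frac{h_Y(x)-h_Y(x^\star)}{\sigma^2},\qquad N(v)=\|v_0\|^2+\|v_1\|^2+\|v_2\|+\|v_3\|.$$
Since $t\le t^2+\frac14$, we have $\|v\|\le N(v)+\frac12$. Let $G_\sigma=\mathcal S(B_\delta(x^\star)-x^\star)$.

**Lemma 2.** *Assume (G1) and (G2). Suppose that the derivative bounds in Assumption S hold, that $\varepsilon_\sigma\le1$, and that $\max_k\delta_k\le1$. Then, with $K$ independent of $\sigma$, $\gamma$, $\delta$ and the data,*
$$|\Phi_\sigma(v)-Q_\sigma(v)|\le K(\varepsilon_\sigma+\|Dv\|)\,N(v),\qquad v\in G_\sigma. \tag{10}$$

**Proof.** Write $w=Dv$. The set $B_\delta(x^\star)$ is convex, so Taylor's theorem gives a point $z$ between $x^\star$ and $x$ such that
$$\Phi_\sigma(v)=\frac1{\sigma^2}\sum_k\nabla h_Y(x^\star)^TV_kw_k+\frac1{2\sigma^2}\sum_{j,k}w_j^TH_{jk}w_k,\qquad H_{jk}=V_j^T\nabla^2h_Y(z)V_k .$$

The function $f_Y$ depends on $x$ only through $Ax$. By (G2), its gradient and Hessian annihilate $V_1$ and $V_3$ in the interior of $B_\delta(x^\star)$, and hence on the whole set by continuity. Using also $V_1^T\nabla g(x^\star)=0$ and $\nu\le\varepsilon_\sigma$, the linear part equals
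$$\xi_\sigma^Tv_0+a^Tv_2+b^Tv_3+O(\varepsilon_\sigma\|v_2\|).$$

The bounds on the third derivatives give
$$\nabla^2f_Y(z)=\nabla^2f_*(x^\star)+O(\varepsilon_\sigma+\|w\|),\qquad\nabla^2g(z)=\nabla^2g(x^\star)+O(\|w\|).$$
Thus every $H_{jk}$ is $O(1)$. If $j$ or $k$ belongs to $\{1,3\}$, then $H_{jk}=\nu V_j^T\nabla^2g(z)V_k=O(\nu)$. Up to symmetry, the terms $\sigma^{-2}w_j^TH_{jk}w_k$ are as follows:
$$
\begin{aligned}
(0,0):&\quad v_0^TH_{00}v_0=v_0^T\Omega_{00}v_0+O\big((\varepsilon_\sigma+\|w\|)\|v_0\|^2\big),\\
(1,1):&\quad \nu^{-1}v_1^TH_{11}v_1=v_1^TB_{11}v_1+O(\|w\|\,\|v_1\|^2),\\
(0,1):&\quad (\gamma/\sigma)\,v_0^TH_{01}v_1=O\big((\sigma/\gamma)\|v_0\|\,\|v_1\|\big),\\
(j,2):&\quad w_j^TH_{j2}v_2=O(\|w\|\,\|v_2\|),\\
(j,3):&\quad \nu^{-1}w_j^TH_{j3}v_3=O(\|w\|\,\|v_3\|).
\end{aligned}
$$
Each error is $O\big((\varepsilon_\sigma+\|w\|)N(v)\big)$. ∎

### A.3. Proofs, Section 5.3

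We use the following inequality for non-negative integrable functions $q,\bar q$ with positive integrals:
$$\Big\|\frac q{\int q}-\frac{\bar q}{\int\bar q}\Big\|_{L^1}\le\frac{2\|q-\bar q\|_{L^1}}{\int\bar q}. \tag{11}$$
It follows by adding and subtracting $q/\int\bar q$.

**Proof of Proposition 1.** Let $4\kappa>0$ be the least of $\frac12\lambda_{\min}(\Omega_{00})$, $\frac12\lambda_{\min}(B_{11})$ and the entries of $a$ and $b$. Put $m=M^2/(4\kappa)$. Since $v_2,v_3\ge0$ on $\mathcal C_\sigma$,
$$Q_\sigma(v)\ge4\kappa N(v)-M\|v_0\|\ge3\kappa N(v)-m,\qquad v\in\mathcal C_\sigma. \tag{12}$$

On $B_\delta$ we have $\|w\|\le\sqrt p\,\eta$. Choose $\eta\le1$ so that $K(1+\sqrt p)\eta\le\kappa$ and so that $\|V\|\sqrt p\,\eta$ is smaller than every positive coordinate of $x^\star$. The first condition gives $|\Phi_\sigma-Q_\sigma|\le\kappa N$ on $G_\sigma$, by (10). The second gives $G_\sigma=\mathcal C_\sigma\cap D^{-1}B_\delta$, so $\|v\|\ge R_\sigma$ on $\mathcal C_\sigma\setminus G_\sigma$.

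Using $|e^t-1|\le|t|e^{|t|}$, together with (10) and (12), we obtain
$$
\begin{aligned}
|e^{-\Phi_\sigma}-e^{-Q_\sigma}|&\le K(\varepsilon_\sigma+\gamma\|v\|)\,N\,e^{m-2\kappa N}&&\text{on }G_\sigma,\\
e^{-Q_\sigma}&\le R_\sigma^{-1}\|v\|\,e^{m-3\kappa N}&&\text{on }\mathcal C_\sigma\setminus G_\sigma .
\end{aligned}
$$
Put $\rho_\sigma=\varepsilon_\sigma+\gamma+R_\sigma^{-1}$. Since $\|v\|\le N+\frac12$, these two bounds combine to give, for a constant $K_M'$,
$$|e^{-\Phi_\sigma}\mathbf 1_{G_\sigma}-e^{-Q_\sigma}|\le K_M'\,\rho_\sigma\,e^{-\kappa\|v\|}\qquad\text{on }\mathcal C_\sigma. \tag{13}$$

Because $\mathcal C_\sigma$ is a cone, polar coordinates give
$$\int_{\mathcal C_\sigma}e^{-\kappa\|v\|}\,dv=\theta_\sigma\,p\int_0^\infty e^{-\kappa r}r^{p-1}\,dr=\theta_\sigma\,p!\,\kappa^{-p}.$$

Let $q=e^{-\Phi_\sigma}\mathbf 1_{\mathcal S(\mathcal X-x^\star)}$ and $\bar q=e^{-Q_\sigma}\mathbf 1_{\mathcal C_\sigma}$ be the unnormalised densities of $\Pi_\sigma$ and $\mu_\sigma$. By the change of variables (4), the integral of $q$ outside $G_\sigma$ is $\Delta_\sigma/|\det V|$. Also, $Q_\sigma$ is bounded above on the unit ball by a constant $K_M''$. Hence
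$$\|q-\bar q\|_{L^1}\le K_M'\,p!\,\kappa^{-p}\rho_\sigma\theta_\sigma+\frac{\Delta_\sigma}{|\det V|},\qquad\int\bar q\ge e^{-K_M''}\theta_\sigma .$$
Substituting into (11) gives (9). ∎

**Proof of Theorem 1.** (i) By (8), $\xi_\sigma\to\xi:=-\Omega_{00}a_0$ for every $\omega$, so $\xi_\sigma$ is bounded in probability. By (2) and Assumption C, $\varepsilon_\sigma\to0$ in probability. By Lemma 1,
$$\theta_\sigma\to\operatorname{Leb}\{v\in\mathcal V^\star:\|v\|\le1\}>0,$$
so Assumption L gives $\Delta_\sigma/\theta_\sigma\to0$ in probability. Applying Proposition 1 with $M$ arbitrarily large shows that $\|\Pi_\sigma-\mu_\sigma\|_{TV}\to0$ in probability.

Now fix $\omega$, and let $Q$ be (7) with $\xi$ in place of $\xi_\sigma$. By Lemma 1,
$$e^{-Q_\sigma}\mathbf 1_{\mathcal C_\sigma}\to e^{-Q}\mathbf 1_{\mathcal V^\star}\quad\text{almost everywhere}.$$
For small $\sigma$, (12) bounds these functions by a fixed multiple of $e^{-\kappa\|v\|}$, so they converge in $L^1$. Completing the square in $v_0$ shows that the limit is proportional to the density of $\mu^\star(\omega)$. By (11), $\|\mu_\sigma-\mu^\star\|_{TV}\to0$ for every $\omega$, which proves (i).

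(ii) The posterior has a Lebesgue density and $\mathcal V^\star$ is null, so $\Pi_\sigma$ and $\mu$ are mutually singular. ∎

**Remark.** The signs in (G1) are used in the estimates only through (12). For part (i) it is enough that $V$ is invertible and that $v_2,v_3\ge0$ on $\mathcal V^\star$, and hence on its closure $\mathcal C$. Indeed, every limit of unit vectors from the cones $\mathcal C_\sigma$ lies in $\mathcal C$. By compactness, the negative parts of $v_2$ and $v_3$ are $o(1)\|v\|$ uniformly on $\mathcal C_\sigma$. Thus (12) holds for small $\sigma$ with a larger $m$.

**Proof of Corollary 1.** The first assertion follows from Proposition 1 as above.

For the second, we use the familiar ray argument for convex functions (Hjort and Pollard 1993; Brunel 2026). Work under the conditions of Proposition 1. On $G_\sigma$,
$$\Phi_\sigma\ge2\kappa N-m\ge2\kappa\|v\|-\kappa-m.$$
Put $r_0=1+m/\kappa$. Once $R_\sigma>r_0$, we have $\Phi_\sigma\ge\kappa r_0$ at all points of $\mathcal C_\sigma$ with norm $r_0$.

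Since $\Phi_\sigma$ is convex and $\Phi_\sigma(0)=0$, it follows that $\Phi_\sigma(v)\ge\kappa\|v\|$ for all $v\in\mathcal S(\mathcal X-x^\star)$ with $\|v\|\ge r_0$. Therefore
$$\frac{\Delta_\sigma}{\theta_\sigma}\le|\det V|\,p\int_{R_\sigma}^\infty e^{-\kappa r}r^{p-1}\,dr\to0 .$$
For large $M$ and small $\sigma$, the conditions of Proposition 1 hold with probability arbitrarily close to 1. ∎
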